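# A Friedman Theorem for Every Bounded Matrix, and the Exact Accuracy of Spectral Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Karger, Oh and Shah assign crowdsourced tasks along a random regular graph and read the labels from a singular vector of the answers. Their analysis needs a low-rank model of the crowd and loses unspecified constants. We determine the accuracy of the singular value decomposition (SVD) exactly, with no model of the crowd. Each task goes to $\ell\ge3$ workers, each worker receives $r\ge3$ tasks, and these degrees stay fixed as the number of tasks grows.

For every matrix with entries in $[-1,1]$, fixed before the graph is drawn, we prove that with high probability the sampled matrix is within $\sqrt{\ell-1}+\sqrt{r-1}+o(1)$ of its mean in operator norm. The all-ones matrix gives the biregular form of Friedman's second eigenvalue theorem. For every $\pm1$ matrix, a singular direction carrying a fraction $q$ of the squared Frobenius norm produces an outlier exactly when $(\ell-1)(r-1)q^2>1$. We give closed forms for the outlier and, if its singular value is separated from the others, for the accuracy of its singular vector. In the worst case, no non-adaptive method with these degrees has a lower threshold. The results survive an adversary who sees everything and rewrites a sufficiently small constant fraction of the answers.

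The proof does not use the trace method. We make the Kahn–Szemerédi argument sharp by replacing its union bound with the first moment of a single Gaussian integral.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; G.2.2 [Graph Theory]

**Keywords:** Crowdsourcing, Random Regular Graphs, Spectral Methods

## 1. INTRODUCTION

We ask how much of the collective opinion of a crowd can be recovered from a few answers per task, when nothing is assumed about how the crowd makes mistakes. Three scenarios show why such assumptions are undesirable.

**Scenario One.** Workers label photographs of birds. Some photographs are hard for everyone, and others are hard only for workers unfamiliar with a region. No confusion matrix describes a worker.

**Scenario Two.** Raters judge whether posts are misleading. They belong to overlapping camps, so their errors are correlated in an unknown way.

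**Scenario Three.** A few reviewers learn the assignment and the other reports, and then coordinate their scores.

In each case the requester can compute the leading singular vectors of the collected answers. We determine what this computation returns.

**Model and problem formulation.** There are $n$ tasks and $m$ workers. Let $M_{ij}\in[-1,1]$ be the answer that worker $j$ would give to task $i$. The matrix $M$ is arbitrary. A probabilistic model is covered by conditioning on its realization. For yes/no questions, $M$ is a *sign matrix*, with entries $\pm1$.

The requester draws a bipartite graph in which tasks have degree $\ell$ and workers have degree $r$, and pays for $N=n\ell=mr$ answers. If $G_{ij}$ counts the edges between $i$ and $j$, the data and their mean over the graph are
$$A_{ij}=G_{ij}M_{ij},\qquad \bar A=\frac{\ell}{m}M .$$
We write
$$a=\ell-1,\qquad b=r-1,\qquad \lambda_*=\sqrt a+\sqrt b,\qquad q_*=1/\sqrt{ab}.$$
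For a sign matrix, fix an SVD
$$M=\sqrt{nm}\sum_k\sqrt{q_k}\,u_kv_k^T,\qquad q_1\ge q_2\ge\cdots,\qquad \sum_kq_k=1 .$$
The vectors $u_k$ are what spectral aggregation would return if every worker answered every task. Our goal is to recover them from $A$. In the one-coin model, where worker $j$ is correct with probability $p_j$, the vector $u_1$ is asymptotically proportional to the true labels. There $q_1$ tends to the usual crowd quality $\mathbb E(2p_j-1)^2$.

**Prior work.** Karger, Oh and Shah [19] study low-rank approximation under the model of Dawid and Skene [10]. Their key estimate (Lemma 3.3 there, for $\ell=r$) puts a randomly weighted regular graph within $C\sqrt\ell$ of its mean. It is proved by the method of Kahn and Szemerédi [14]. The unspecified constant prevents it from locating a threshold. They close by asking about trade-offs for crowds without low-rank structure.

Sharper results in crowdsourcing assume a model. The condition $abq^2>1$ appears in [20] for message passing in the one-coin model, and [21] treats rank-one task difficulties. Exact error exponents [15] and optimality of belief propagation for large $\ell$ [24] are known in Dawid–Skene models. The work [26] replaces low rank by monotonicity and obtains rates.

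For unweighted regular graphs, the sharp constant was conjectured by Alon and proved by Friedman [13]. Later proofs use non-backtracking traces [4], polynomial approximation of expected traces [9], or Green functions [18]. The biregular case is due to Brito, Dumitriu and Harris [8]. Sharp results also cover independent uniform signs [22], weights that are constant on the fibers of a random lift [5], and regular block models [29]. None of these allows an arbitrary matrix of weights.

The closest results on recovery are those of Bordenave, Coste and Nadakuditi [6] and of Stephan and Massoulié [27]. They find thresholds and overlaps at bounded average degree for non-symmetric or non-backtracking operators. Their entries are sampled independently, a setting in which the plain SVD fails. For stochastic block models, [11] determines the informative eigenvectors of the Bethe Hessian, and [23] gives robust recovery down to the Kesten–Stigum threshold.

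Our proof borrows several ideas. The matrix $H$ below is the Bethe Hessian [25]. Backhausz and Szegedy [2] combine entropy with Gaussian smoothing to study eigenvectors of random regular graphs, taking the location of the spectrum from Friedman's theorem. Guionnet and Husson [16] control extreme eigenvalues of Wigner matrices through averaged spherical integrals. We also adapt the orientation bound of [17], the finite-rank perturbation analysis of [3], and the moment generating function recursion of [20].

**Summary of results.** For fixed $\ell,r\ge3$ and a random regular assignment, Theorem 2.1 gives $\|A-\bar A\|\le\lambda_*+o(1)$ for every bounded $M$. Outside one rare set of graphs, which does not depend on $M$, the failure probability is exponentially small.

For sign matrices, Theorem 2.2 gives the leading singular values of $A$ and, under a separation condition, the accuracy of its singular vectors. The answer for direction $k$ depends on $M$ only through $q_k$. Theorem 2.3 gives per-task error exponentially small in $\ell q_k$, given a spectral gap and $\min(a,b)q_k\ge2$. Theorem 2.5 allows a small constant fraction of adversarial answers. These results answer the closing question of [19] for the SVD. We do not claim that its accuracy above the threshold is the best among all estimators.

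## 2. MAIN RESULT

### 2.1 Task allocation

We use one graph from the configuration model. Give each task $\ell$ half-edges and each worker $r$ half-edges, and join the two sides by a uniformly random bijection. Throughout, $\ell,r\ge3$ are fixed.

### 2.2 Inference algorithm

Compute the leading singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $A$ and its unit left singular vectors $\hat u_1,\hat u_2,\dots$. For binary labels, output $\mathrm{sign}(\hat u_1)$, up to a global sign. There is no trimming, reweighting or repetition.

### 2.3 Performance

We say that a statement holds *with uniformly high probability* if there are $c>0$, $n_0$ and sets of graphs $\mathcal G_n$, none depending on $M$, such that $\mathbb P(G\notin\mathcal G_n)=O(1/n)$ and
$$\mathbb P(G\in\mathcal G_n\text{ and the statement fails})\le e^{-cn}$$
for all $n\ge n_0$ and all admissible $M$. The constants may depend on $\ell$, $r$ and the parameters $\varepsilon,k$ of the statement.

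**Theorem 2.1.** *Fix $\varepsilon>0$. For $M\in[-1,1]^{n\times m}$, with uniformly high probability,*
$$\|A-\bar A\|\le\sqrt{\ell-1}+\sqrt{r-1}+\varepsilon .$$

By a union bound, one random graph serves any prescribed family of $e^{cn/2}$ matrices at once.

For $q>q_*$ define
$$\Lambda(q)=\sqrt{\frac{(1+aq)(1+bq)}{q}},\qquad \Omega(q)=\frac{\ell\,(abq^2-1)}{(1+aq)(abq-1)} .$$
For $q\le q_*$ put $\Lambda(q)=\lambda_*$ and $\Omega(q)=0$. Both functions are continuous, and $\Lambda$ is strictly increasing on $[q_*,1]$.

**Theorem 2.2.** *Fix $k\ge1$ and $\varepsilon>0$. For sign matrices $M$, the following hold with uniformly high probability.*

*(a) $|\sigma_k-\Lambda(q_k)|\le\varepsilon$.*

*(b) If $|q_j-q_k|\ge\varepsilon$ for all $j\ne k$, then $|\langle\hat u_k,u_k\rangle^2-\Omega(q_k)|\le\varepsilon$.*

To describe individual tasks when $q_k>q_*$, define their true and estimated positions in $\mathbb R^k$:
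$$\xi_i=\big(\sqrt n\,u_{j,i}\big)_{j\le k},\qquad \hat\xi_i=\Big(\sqrt{n/\Omega(q_j)}\;\hat u_{j,i}\Big)_{j\le k}.$$
The scale factors can be estimated from the data by Theorem 2.2(a).

**Theorem 2.3.** *Fix $k\ge1$ and $\varepsilon>0$. For sign matrices with $\min(a,b)\,q_k\ge2$ and $q_k-q_{k+1}\ge\varepsilon$, the following holds with uniformly high probability. There is an orthogonal $k\times k$ matrix $O$ such that, for all $j\le k$ and $0<\tau\le4$,*
$$\frac1n\,\#\big\{i:|(O\hat\xi_i-\xi_i)_j|>\tau\big\}\le2e^{-\ell q_j\tau^2/8}+\varepsilon .$$

For example, take $k=1$ under these hypotheses. Suppose the full crowd identifies the true labels $t_i=\pm1$ with margin $\tau$, meaning that $t_i\xi_i>\tau$ for all but $\beta n$ tasks. Then $\mathrm{sign}(\hat u_1)$ or its negative has error rate at most $\beta+2e^{-\ell q_1\tau^2/8}+\varepsilon$. So the logarithmic trade-off between redundancy and reliability needs neither low rank nor independent errors.

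**Multi-class tasks.** As in [19], $K$-ary answers give $K-1$ sign matrices, one for each question "is the answer greater than $h$?". Our theorems apply to all of them on the same graph.

We do not use the multi-class quality parameter of [19], because its positivity does not make the labels identifiable. Take three equally likely classes, and give every worker the confusion matrix with rows $(\frac12,\frac12,0)$, $(\frac12,\frac12,0)$ and $(0,0,1)$. That parameter equals $1/16$, yet every estimator has error at least $1/3$. Thus Theorem 2.1 of [19] needs an additional hypothesis when $K=3$.

**Optimality.** For the all-ones matrix, no growing sequence of $(\ell,r)$-regular graphs beats the constant $\lambda_*$ [12]. The threshold $q_*$ is also optimal in the worst case.

**Proposition 2.4.** *For $0<q<q_*$ there are random sign matrices with $q_1\to q$ and $q_2\to0$ in probability and the following property. For every non-adaptive assignment with task degrees at most $\ell$ and worker degrees at most $r$, every unit vector $\hat u$ computed from the answers satisfies $\mathbb E\langle\hat u,u_1\rangle^2\to0$.*

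**Operational implications.** Above the threshold, the requester can invert $\Lambda$ to estimate $q_k$ from $\sigma_k$. For a separated direction, $\Omega$ then measures agreement with the full crowd, without gold questions. It also predicts the effect of changing $\ell$ or $r$. For instance, $q=0.3$, $\ell=5$ and $r=21$ give $\Omega\approx0.61$. As $r\to\infty$, $\Omega$ tends to $\ell q/(1+(\ell-1)q)$, the Spearman–Brown formula, which here is about $0.68$.

**Robustness against adversarial attacks.** Adversaries who fix their answers before the graph is drawn are part of $M$, and are already covered. For stronger adversaries, call $\tilde A$ a *$\delta$-corruption* of $A$ if $|\tilde A_{ij}|\le G_{ij}$ for all $i,j$ and the two matrices differ in at most $\delta n$ entries.

**Theorem 2.5.** *In each of Theorems 2.1–2.3 there is $\delta=\delta(\ell,r,\varepsilon,k)>0$ such that, with uniformly high probability, the conclusion holds simultaneously for all $\delta$-corruptions $\tilde A$ in place of $A$.*

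In particular, the plain SVD tolerates a linear number of fully informed adversarial workers at any fixed distance above the threshold.

## 3. PROOF OF MAIN RESULTS

We prove each theorem for corruptions, which also proves Theorem 2.5. Unless stated otherwise, $M$ is a sign matrix and $n$ is large. Constants never depend on $M$ or $n$.

Let $V$ be the set of all $n+m$ vertices. Write $d_o$ for the degree of a vertex $o$, and $d=\max(\ell,r)$. The Euclidean norm is $|\cdot|$. A bold matrix denotes the symmetric dilation, as in $\mathbf A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$.

### 3.1 Proof of Theorems 2.1 and 2.2

The main new ingredient is the following lemma, proved in Section 3.3. It subtracts only a fraction $\kappa=1-q_*$ of the mean.

**Lemma 3.1.** *For every $\varepsilon>0$ there is $\delta>0$ such that, with uniformly high probability, all $\delta$-corruptions satisfy $\|\tilde A-\kappa\bar A\|\le\lambda_*+\varepsilon$.*

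The lemma forces every outlier to correlate with the leading singular vectors of $M$. The spectrum seen from those vectors can be computed on a tree.

**The tree.** Let $\mathcal T$ be the infinite $(\ell,r)$-biregular tree. Label its task vertices by independent uniform elements of $[n]$ and its worker vertices by independent uniform elements of $[m]$. Each edge then receives a sign from $M$. Let $M_{[o,o']}$ be the product of the signs on the path from $o$ to $o'$. The signed adjacency operator $\mathbf A_{\mathcal T}$ is conjugate to the unsigned one by a diagonal sign matrix, so it has the classical norm $\lambda_*$.

For $\lambda>\lambda_*$, define $s\in(0,q_*)$, $\rho$ and a positive diagonal operator $\Delta$ by
$$\lambda^2=\frac{(1+as)(1+bs)}{s},\qquad\rho=\sqrt s,\qquad\Delta_o^2=\frac{1+(d_o-1)s}{1-s}.\tag{1}$$
Then
$$(I-\mathbf A_{\mathcal T}/\lambda)^{-1}_{oo'}=\Delta_o\Delta_{o'}\,\rho^{\mathrm{dist}(o,o')}M_{[o,o']}.\tag{2}$$
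Indeed, $\Delta(I-\mathbf A_{\mathcal T}/\lambda)\Delta$ has diagonal entries $\Delta_o^2$ and entries $-\rho M_{[o,o']}/(1-s)$ on edges. By direct substitution, it maps $(\rho^{\mathrm{dist}(o,o')}M_{[o,o']})_o$ to the indicator of $o'$. This vector is square summable because $abs^2<1$.

**Lemma 3.2.** *Fix a radius $p$ and $\eta>0$. Let $F$ be a function of labeled, rooted radius-$p$ neighborhoods with $|F|\le1$. With probability at least $1-e^{-cn}$, its average over the tasks of $G$ is within $\eta$ of its expectation on $\mathcal T$. The same holds for workers. The constants do not depend on $F$.*

*Proof.* Exploration from a uniform root couples with the labeled tree except with probability $O(1/n)$. Switching two edges changes $O(1)$ terms of the average. Azuma's inequality for the exposure of the bijection finishes the proof; see [28, Theorem 2.19]. ∎

Let $\mathbf w,\mathbf w'$ be among the vectors $(u_j,0)$ and $(0,v_j)$ with $q_j\ge\eta$. The singular vector equations and Cauchy–Schwarz give
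$$\|u_j\|_\infty\le(nq_j)^{-1/2},\qquad\|v_j\|_\infty\le(mq_j)^{-1/2}.\tag{3}$$
So $\mathbf w^T\mathbf A^p\mathbf w'$ is the average of a bounded local function. Call the corresponding expectation on $\mathcal T$ its *tree value*.

**Reduction to a deterministic statement.** Call $(G,M,\tilde A)$ *$\eta$-good* if $n\ge1/\eta$ and:

1. $\|\tilde A-\kappa\bar A\|\le\lambda_*+\eta$.
2. For $p\le1/\eta$ and all $\mathbf w,\mathbf w'$ as above, $\mathbf w^T\tilde{\mathbf A}^p\mathbf w'$ is within $\eta$ of the tree value.
3. $\tilde A$ has at least $1/\eta$ singular values above $\lambda_*-\eta$.

For each $\eta$ there is $\delta>0$ such that, with uniformly high probability, all $\delta$-corruptions are $\eta$-good. Condition 1 is Lemma 3.1. Condition 2 involves boundedly many local averages, and a corruption changes each by $O(\delta)$. For condition 3, Lemma 3.2 supplies many far-apart, uncorrupted tree balls of any fixed radius. Each has norm close to $\lambda_*$, and eigenvalue interlacing applies.

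It therefore suffices to prove the conclusions, with errors $o(1)$, along any sequence of $\eta$-good triples with $\eta\to0$. We may pass to a subsequence along which every $q_j$ converges. From now on $q_j$ denotes the limit, and we drop the tilde.

**The spectrum seen from $M$.** Fix a small $\zeta\in(0,q_*)$. Let $U$ have the columns $(u_j,0),(0,v_j)$ for the finitely many $j$ with $q_j>\zeta$, and let
$$\Theta=\bigoplus_j\Theta_{q_j},\qquad \Theta_q=\sqrt{\ell rq}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Then $\|\bar{\mathbf A}-U\Theta U^T\|\le\sqrt{\ell r\zeta}+o(1)$.

A task $o$ of $\mathcal T$ has $\ell b(ab)^{p-1}$ vertices at distance $2p\ge2$, and $\ell(ab)^p$ vertices at distance $2p+1$. For a vertex $o'$ at these respective distances, averaging over the labels on the path gives
$$n\,\mathbb E[u_{j,o}M_{[o,o']}u_{j',o'}]\to\mathbb 1_{j=j'}\,q_j^p,\qquad n\,\mathbb E[u_{j,o}M_{[o,o']}v_{j',o'}]\to\mathbb 1_{j=j'}\sqrt{r/\ell}\;q_j^{p+1/2}.\tag{4}$$
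For large $\lambda$ the Neumann series converge absolutely. Using condition 2 and summing (2) against (4), we get $U^T(\lambda-\mathbf A)^{-1}U\to\bigoplus_jR_{q_j}(\lambda)$, where
$$R_q(\lambda)=\frac1{(1-s)(1-absq)}\begin{pmatrix}(1+as)(1+bsq)/\lambda&s\sqrt{\ell rq}\\ s\sqrt{\ell rq}&(1+bs)(1+asq)/\lambda\end{pmatrix}.\tag{5}$$
Put $y=sq$. Without its scalar prefactor, the matrix in (5) has determinant
$$s\big[(1+ay)(1+by)-\ell ry\big]=s(1-y)(1-aby).\tag{6}$$

Write $\mathbf A_\beta=\mathbf A-\beta U\Theta U^T$. For $\beta\in\{0,1\}$, consider the matrix-valued measure $J\mapsto U^T\mathbb 1_J(\mathbf A_\beta)U$. By the resolvent identity, it converges weakly to a compactly supported measure $\nu_\beta$ with Stieltjes transform $\bigoplus_j(R_{q_j}^{-1}+\beta\Theta_{q_j})^{-1}$. This expression is meromorphic near $(\lambda_*,\infty)$ and real on that interval. By Stieltjes inversion, $\nu_\beta$ consists there only of atoms at the poles, with the residues as masses.

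**Counting outliers.** Put $\lambda_1=\lambda_*+\sqrt{\ell r\zeta}+2\zeta$. Condition 1 gives $\|\mathbf A_\kappa\|\le\lambda_1-\zeta$ eventually. Hence every unit vector $\mathbf w$ in the spectral subspace of $\mathbf A_\beta$ for $[\lambda_1,\infty)$ satisfies
$$\zeta\le\mathbf w^T(\mathbf A_\beta-\mathbf A_\kappa)\mathbf w\le\sqrt{\ell r}\,|U^T\mathbf w|^2 .$$
Let $J\subset[\lambda_1,\infty)$ be an interval whose endpoints are not atoms. By this inequality, the rank of $U^T\mathbb 1_J(\mathbf A_\beta)U$ is the number of eigenvalues in $J$. Moreover, its nonzero eigenvalues are at least $\zeta/\sqrt{\ell r}$, so its rank survives the limit. Eventually,
$$\#\{\text{eigenvalues of }\mathbf A_\beta\text{ in }J\}=\operatorname{rank}\nu_\beta(J).\tag{7}$$

**The case $\beta=0$.** The block $R_q$ has a pole in $(\lambda_*,\infty)$ exactly when $q>q_*$. The pole is simple and lies at $s_0=1/(abq)$, that is, at $\lambda=\Lambda(q)$. By (6), its residue has rank one. Now (7) and condition 3, with $\zeta\to0$, prove Theorem 2.2(a).

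Suppose $q=q_k>0$, and let $\nu$ be the limiting spectral measure of $AA^T$ at $u_k$. Its Stieltjes transform at $\lambda^2$ is
$$\frac{(R_q)_{11}}{\lambda}=\frac{s(1+bsq)}{(1+bs)(1-s)(1-absq)} .$$
Since $\lambda^2-\lambda_*^2=(1-s/q_*)^2/s$ vanishes to second order at $s=q_*$, there is no atom at $\lambda_*^2$. Also $d(\lambda^2)/ds=-(1-abs^2)/s^2$. For $q>q_*$, the atom at $\Lambda(q)^2$ therefore has mass
$$\frac{(1+1/a)(1-abs_0^2)}{(1+bs_0)(1-s_0)}=\Omega(q).$$
If $q_k>q_*$ is separated from the other $q_j$, only $\sigma_k^2$ approaches this atom, so $\langle\hat u_k,u_k\rangle^2\to\Omega(q_k)$. If $0<q_k\le q_*$, then $\sigma_k\to\lambda_*$ and $\nu([\lambda_*^2,\infty))=0$, so the overlap tends to zero. Separation implies $q_k\ge\varepsilon$, so this proves Theorem 2.2(b).

**The case $\beta=1$.** By (5) and (6), $R_q^{-1}$ has no pole in $(\lambda_*,\infty)$, and
$$\det(R_q^{-1}+\Theta_q)=\frac{(1-s)^2(1+ay)(1+by)-\ell r\,y(s-y)^2}{s(1-y)^2}.$$
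Because $\ell,r\ge3$, we have $s\le1/2$ and $\ell rs^2\le9/4$. Also $0\le y\le s$, so
$$\ell r\,y(s-y)^2\le\tfrac4{27}\ell rs^3\le\tfrac16<\tfrac14\le(1-s)^2 .$$
The determinant is positive, so $\nu_1$ has no mass above $\lambda_*$. The spectrum of $\mathbf A_1$ is symmetric, and (7) gives $\|\mathbf A_1\|\le\lambda_1$ eventually. Letting $\zeta\to0$ proves Theorem 2.1 for sign matrices.

**General bounded matrices.** Write $M=\mathbb EM'$, where $M'$ is a random sign matrix independent of $G$. Given a corruption of $A$, overwrite the same entries of $A'$ with the same values. Then $\tilde A-\bar A=\mathbb E_{M'}[\tilde A'-\bar A']$.

Let $\pi(G)$ be the conditional probability that the bound fails for some corruption of $A'$. Convexity gives
$$\|\tilde A-\bar A\|\le\lambda_*+\varepsilon+2\sqrt{\ell r}\,\pi(G).$$
Since $\mathbb E[\pi(G)\mathbb 1_{G\in\mathcal G_n}]\le e^{-cn}$, Markov's inequality completes the proof. ∎

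### 3.2 Proof of Theorem 2.3

Fix $j\le k$ and write $q=q_j$, $\mu=\sqrt q$ and $u=u_j$. Set $\chi_o=\sqrt n\,u_{j,o}$ on tasks and $\chi_o=\sqrt m\,v_{j,o}$ on workers. By (3), $|\chi_o|\le1/\mu$. If $o'$ is uniform on the side opposite to $o$, then $\mathbb E\chi_{o'}^2=1$ and $\mathbb E[M_{oo'}\chi_{o'}]=\mu\chi_o$.

**A tail bound on the tree.** Root $\mathcal T$ at a task and cut it at depth $2p$. Put $Y_o=\chi_o$ at the leaves. At a vertex with $c_o\ge1$ children, put
$$Y_o=\frac1{c_o\mu}\sum_{o'\text{ child of }o}M_{oo'}Y_{o'} .$$
We claim that, conditionally on the label of $o$,
$$\mathbb Ee^{\theta(Y_o-\chi_o)}\le e^{2\theta^2/(c_oq)}\qquad\text{for }|\theta|\le c_oq .$$
Let $\theta'=\theta/(c_o\mu)$, so that $|\theta'|\le\mu\le1$. Each child is a leaf or has $c_{o'}q\ge2$. By induction, given its label, $\mathbb Ee^{\pm\theta'(Y_{o'}-\chi_{o'})}\le e^{\theta'^2}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we also have
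$$\mathbb Ee^{\theta'M_{oo'}\chi_{o'}}\le e^{\theta'\mu\chi_o+\theta'^2}.$$
Multiplying over the independent children proves the claim. Taking $\theta=\pm\tau\ell q/4$ at the root gives
$$\mathbb P(|Y_o-\chi_o|>\tau)\le2e^{-\ell q\tau^2/8}\qquad(0<\tau\le4).\tag{8}$$

**Transfer to the graph.** On the tasks of $\mathcal T$, the signed distance-$2p$ operator is $Q_p(A_{\mathcal T}A_{\mathcal T}^T)$. Here $Q_1(x)=x-\ell$, $Q_2(x)=(x-a-b)Q_1(x)-\ell b$, and
$$Q_{p+1}(x)=(x-a-b)Q_p(x)-abQ_{p-1}(x)\qquad(p\ge2).$$
Put $P_p=Q_p/(\ell b(ab)^{p-1}q^p)$. The value $Y_o$ at the root is the root entry of $P_p(A_{\mathcal T}A_{\mathcal T}^T)\chi$.

By Lemma 3.2, we may add a fourth condition to $\eta$-goodness. For all $j\le k$, $p\le1/\eta$ and $\tau\in\eta\mathbb Z\cap(0,4]$, the fraction of entries of $\sqrt n(P_p(\tilde A\tilde A^T)u-u)$ with modulus above $\tau$ is at most the bound in (8) plus $\eta$. As before, corruptions change these fractions by $O(\delta)$. We again take a convergent sequence of good triples and drop the tilde.

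For $x\in[0,\lambda_*^2]$ we have $|x-a-b|\le a+b$. The characteristic roots of the recurrence then have modulus at most $\max(a,b)$, so $|Q_p(x)|\le Cp\max(a,b)^p$. Since $abq\ge2\max(a,b)$, the polynomials $P_p$ tend to zero uniformly on $[0,\lambda_*^2]$.

Let $\nu$ be the limiting spectral measure of $AA^T$ at $u$. By (4), $\int P_p\,d\nu=1$. Its only mass outside $[0,\lambda_*^2]$ is the atom $\Omega(q)$ at $\Lambda(q)^2$. Hence $P_p(\Lambda(q)^2)\to1/\Omega(q)$.

Let $\Pi$ project onto the span of those $\hat u_{j'}$ whose $q_{j'}$ has the same limit as $q_j$. The gap hypothesis ensures that all these indices are at most $k$. We have shown that
$$\lim_{p\to\infty}\limsup_{n\to\infty}\big|P_p(AA^T)u-\Pi u/\Omega(q)\big|=0 .\tag{9}$$

The limiting resolvent is block diagonal. Within this group of indices, therefore, $u_{j'}^T\Pi u_{j''}\to\Omega(q)\mathbb 1_{j'=j''}$. So the square matrix $(\langle u_{j'},\hat u_{j''}\rangle/\sqrt{\Omega(q)})$ is within $o(1)$ of an orthogonal matrix. Use these orthogonal matrices as the blocks of $O$. Then $(O\hat\xi_i)_j$ and $\sqrt n(\Pi u)_i/\Omega(q)$ differ by $o(1)$ in mean square over $i$.

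Combining this with (9), the fourth condition and Markov's inequality gives the claimed bound with any $\tau'<\tau$ in the exponent. Let $\tau'\uparrow\tau$. Uniformity in $\tau$ follows because the empirical tail is monotone and the bound is continuous, with value $2$ at $\tau=0$. ∎

### 3.3 Proof of Lemma 3.1

As in [14, 19], we treat light and heavy contributions separately. To keep the sharp constant, we split the vertices into two classes and charge each class for its own share of the norm. Write $z=(x,y)\in\mathbb R^n\times\mathbb R^m$.

**Lemma 3.3 (light vertices).** *Fix $T\ge1$ and $\varepsilon>0$. With probability at least $1-e^{-cn}$, all $z$ with $|z|^2\le2$ and $\|z\|_\infty\le T/\sqrt n$ satisfy*
$$x^T(A-\kappa\bar A)y\le\lambda_*|z|^2/2+\varepsilon .$$

**Lemma 3.4 (heavy vertices).** *For $\varepsilon>0$ there is $\delta_0>0$ such that, with probability $1-O(1/n)$, all $z$ with at most $\delta_0n$ nonzero entries satisfy*
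$$\sum_{i,j}G_{ij}|x_i||y_j|\le(\lambda_*+\varepsilon)|z|^2/2 .$$

The event in Lemma 3.4 is our set $\mathcal G_n$. Let $B\ge2$ be an integer with $2/B^2\le\delta_0$, and apply Lemma 3.3 with $T=B^B$. Put $X=\tilde A-\kappa\bar A$. Its absolute row and column sums, and hence its norm, are at most $2d$.

Take unit vectors $x,y$. For some $h\in\{1,\dots,B\}$, the entries with $B^h<\sqrt n|z_o|\le B^{h+1}$ have total squared mass at most $2/B$. Deleting them changes $x^TXy$ by at most $4d\sqrt{2/B}$.

Let $z^L$ keep the entries below this band and $z^H$ those above it. Then $z^H$ has at most $\delta_0n$ nonzero entries, and $\|z^H\|_1\le2\sqrt n/B^{h+1}$. The remaining terms are bounded as follows.

- The two cross terms sum to at most $2d\|z^L\|_\infty\|z^H\|_1\le4d/B$.
- The light term is at most $\lambda_*|z^L|^2/2+\varepsilon+2d\delta T^2$. The last summand accounts for the corruption.
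- The heavy term is at most $(\lambda_*+\varepsilon)|z^H|^2/2+4r/B^2$, because $|\tilde A_{ij}|\le G_{ij}$ and $|\bar A_{ij}|\le r/n$.

Since $|z^L|^2+|z^H|^2\le2$, we obtain
$$x^TXy\le\lambda_*+2\varepsilon+O(B^{-1/2})+2d\delta T^2.$$
Choose $B$ large, then $\delta$ small, and rename $\varepsilon$. ∎

### 3.4 Proof of Lemma 3.3

We construct an integral $W$ whose expectation is polynomial in $n$. We then show that a single vector violating the lemma would make $W$ exponentially large.

Fix $\lambda>\lambda_*$, define $s,\rho,\Delta$ on $V$ by (1), and let $H=\Delta(I-\mathbf A/\lambda)\Delta$. Thus
$$z^THz=\frac{(1+as)|x|^2+(1+bs)|y|^2-2\rho\,x^TAy}{1-s}.$$
We will show that for every $\eta>0$, with probability at least $1-e^{-cn}$,
$$-\tfrac12z^THz\le\rho\,x^T\bar Ay+\frac rn|x|^2|y|^2+\eta n\qquad\text{for all }z\in[-1,1]^V .\tag{10}$$

To deduce the lemma, take $z$ as in its statement and $0<\omega\le1/T$. Apply (10) to $\omega\sqrt n\,\big(x/\sqrt{1+as},\,y/\sqrt{1+bs}\big)$ and multiply by $(1-s)\lambda/(\omega^2n)$. This gives
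$$x^T\big(A-(1-s)\bar A\big)y\le\lambda\big(|z|^2/2+r\omega^2+\eta/\omega^2\big).$$
Choose $\lambda$ close to $\lambda_*$, so that $1-s$ is close to $\kappa$. Then choose $\omega$ small, and finally $\eta$ small. It remains to prove (10).

**The integral.** Let $\gamma$ be the standard Gaussian density on $\mathbb R^V$. For a task $i$ and a worker $j$, define
$$\phi_{ij}(Z)=(1-s)^{-1/2}\exp\left(\frac{2\rho M_{ij}Z_iZ_j-s(Z_i^2+Z_j^2)}{2(1-s)}\right).$$
This is the density of two standard Gaussians with correlation $\rho M_{ij}$, relative to two independent ones. Taking the product over the edges of $G$, with multiplicity, gives
$$\gamma(Z)\prod_{e}\phi_e(Z)=(2\pi)^{-|V|/2}(1-s)^{-N/2}e^{-Z^THZ/2}.\tag{11}$$
If $Z_i\sim N(x_i,1)$ and $Z_j\sim N(y_j,1)$ are independent, the Gaussian moment generating function gives
$$\mathbb E\phi_{ij}(Z)=e^{\rho M_{ij}x_iy_j}.\tag{12}$$

For a large constant $L$, let $\psi_{ij}$ be $\phi_{ij}$ clipped to $[1/L,L]$. Put $\bar\psi=(nm)^{-1}\sum_{i,j}\psi_{ij}$ and
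$$W=\int\bar\psi(Z)^{-N}\prod_e\psi_e(Z)\;\gamma(Z)\,dZ .$$

**An upper bound on $W$.** Let $\Phi\in[0,L]^{N\times N}$ have average entry $\bar\Phi$. We claim that
$$\frac{\operatorname{per}\Phi}{N!}\le\Big(\bar\Phi+\frac{L(2+\log N)}N\Big)^N.\tag{13}$$
Brègman's theorem [7] bounds the permanent of a $0/1$ matrix with row sums $k_\alpha\ge1$ by $\prod_\alpha(k_\alpha!)^{1/k_\alpha}$. Stirling's bound gives $(k!)^{1/k}\le(k+2+\log N)/e$ for $1\le k\le N$. The resulting product bound also holds if a row is zero.

Apply this to a matrix of independent Bernoulli entries with means $\Phi_{\alpha\alpha'}/L$. Its expected permanent is $L^{-N}\operatorname{per}\Phi$, and its rows are independent. Hence
$$\operatorname{per}\Phi\le e^{-N}\prod_\alpha\Big(\sum_{\alpha'}\Phi_{\alpha\alpha'}+L(2+\log N)\Big).$$
The arithmetic–geometric mean inequality and $N!\ge(N/e)^N$ yield (13).

For fixed $Z$, the expectation of $\prod_e\psi_e(Z)$ over the graph is such a normalized permanent, indexed by half-edges, with $\bar\Phi=\bar\psi(Z)\ge1/L$. Therefore $\mathbb EW\le(e^2N)^{L^2}$. For any fixed $\eta_1>0$, Markov's inequality gives, with probability at least $1-e^{-cn}$,
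$$\log W\le\eta_1n .\tag{14}$$

**A Gaussian field on $G$.** Define
$$f(\theta)=\big(1-\min(\theta,\lambda_*)/\lambda\big)^{-1},\qquad\Sigma=\Delta^{-1}f(\mathbf A)\Delta^{-1}.$$
Whether or not $\mathbf A$ has outliers, $\Sigma$ is positive definite and has bounded norm. Since $(1-\theta/\lambda)f(\theta)\le1$,
$$\operatorname{tr}(H\Sigma)\le|V|.\tag{15}$$

Approximate $f$ and $\log f$ uniformly by polynomials on $[-d,d]$. At a vertex whose neighborhood of large fixed radius is a tree, the diagonal entries of $f(\mathbf A)$ and $\log f(\mathbf A)$ are then close to their values on $\mathcal T$. By (2), the tree value of $\Sigma_{oo}$ is $1$.

The tree value of $-\log\det\Sigma$ is
$$D(s)=\sum_{o\in V}\Big(\log\Delta_o^2+\int\log(1-\theta/\lambda)\,\nu_o(d\theta)\Big),$$
where $\nu_o$ is the spectral measure of $\mathbf A_{\mathcal T}$ at a vertex on the same side as $o$. By (2), the derivative of the integral in $s$ is
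$$(\Delta_o^2-1)(\log\lambda)'=\frac{d_os}{1-s}(\log\lambda)'.$$
The degrees on each side sum to $N$. Using (1), we find
$$D'(s)=\frac N{1-s}\Big(\frac1{1+as}+\frac1{1+bs}+2s(\log\lambda)'\Big)=\frac N{1-s}.$$
Since $D(0+)=0$, it follows that $D(s)=-N\log(1-s)$.

By Lemma 3.2, all but an arbitrarily small fixed fraction of the neighborhoods are trees, with probability at least $1-e^{-cn}$. We may therefore assume that
$$\log\det\Sigma\ge N\log(1-s)-\eta_1n .\tag{16}$$

Moreover, $\sum_{i,j}\Sigma_{ij}^2=O(n)$. So for most task–worker pairs, the corresponding $2\times2$ submatrix of $\Sigma$ is close to the identity. Let $g\sim N(0,\Sigma)$. By taking the radius larger and the exceptional fraction smaller, we may also assume that
$$\frac1{nm}\sum_{i,j}d_{\mathrm{TV}}\big(\mathrm{law}(g_i,g_j),N(0,I_2)\big)\le\eta_1/L .\tag{17}$$

**A lower bound on $W$.** Fix a graph satisfying (14), (16) and (17). Take any $z\in[-1,1]^V$, and let $Z=z+g$ have density $\gamma_z$. All expectations are now over $g$. Two applications of Jensen's inequality give
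$$\log W\ge\mathbb E\log\frac{\gamma(Z)\prod_e\psi_e(Z)}{\gamma_z(Z)}-N\log\mathbb E\bar\psi(Z).\tag{18}$$

By (11), (15) and (16),
$$\begin{aligned}\mathbb E\log\frac{\gamma(Z)\prod_e\phi_e(Z)}{\gamma_z(Z)}&=-\tfrac12z^THz+\tfrac12\big(|V|-\operatorname{tr}H\Sigma\big)+\tfrac12\big(\log\det\Sigma-N\log(1-s)\big)\\&\ge-\tfrac12z^THz-\eta_1n .\end{aligned}$$
This cancellation of the terms of order $n$ is what makes the argument sharp.

Each $\log\phi_e(Z)$ has second moment at most a constant $C$ independent of $L$ and $z$. Replacing $\phi_e$ by $\psi_e$ therefore loses at most $\mathbb E(\log\phi_e-\log L)_+\le C/\log L$ per edge.

For the last term of (18), use $\psi_{ij}\le\min(L,\phi_{ij}+1/L)$ together with (12) and (17):
$$\begin{aligned}N\log\mathbb E\bar\psi(Z)&\le N\big(\mathbb E\bar\psi(Z)-1\big)\\&\le\frac N{nm}\sum_{i,j}\big(e^{\rho M_{ij}x_iy_j}-1\big)+N(1/L+\eta_1)\\&\le\rho\,x^T\bar Ay+\frac rn|x|^2|y|^2+N(1/L+\eta_1).\end{aligned}$$

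Substituting these estimates and (14) into (18) proves (10), with additive error
$$2\eta_1n+N\big(C/\log L+1/L+\eta_1\big).$$
This is at most $\eta n$ if $L$ is large and $\eta_1$ is small. The events (14), (16) and (17) do not involve $z$, so the bound holds for all $z$ at once. ∎

### 3.5 Proof of Lemma 3.4

Let $\eta=\varepsilon/\lambda_*$. We first check the standard fact that, with probability $1-O(1/n)$, every set of $k\le\delta_0n$ vertices spans at most $(1+\eta)k$ edges.

Put $k'=\lfloor(1+\eta)k\rfloor+1$. The probability that some $k$-set spans at least $k'$ edges is at most
$$\binom{|V|}k\binom{dk}{k'}\Big(\frac{dk}N\Big)^{k'}\le C^k(k/n)^{k'-k}.$$
For $k\le2/\eta$ this is $O(1/n)$. For larger $k$ it is at most $(k/n)(C\delta_0^{\eta/2})^k$. The sum is $O(1/n)$ when $\delta_0$ is small.

Now consider the subgraph induced by the support of $z$. By the fractional form of Hall's theorem, each edge $e=(i,j)$ can assign weight $w_e\in[0,1]$ to $i$ and $1-w_e$ to $j$ so that every vertex receives at most $1+\eta$. For each edge,
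$$2|x_i||y_j|\le w_e\Big(\sqrt b\,x_i^2+\frac{y_j^2}{\sqrt b}\Big)+(1-w_e)\Big(\frac{x_i^2}{\sqrt a}+\sqrt a\,y_j^2\Big).$$
After summing over the edges, the coefficient of $x_i^2$ is at most
$$\frac\ell{\sqrt a}+(1+\eta)\Big(\sqrt b-\frac1{\sqrt a}\Big)\le(1+\eta)\lambda_* .$$
By symmetry, the same bound holds for the coefficient of $y_j^2$. ∎

### 3.6 Proof of Proposition 2.4

Let $M_{ij}=t_it'_j\epsilon_{ij}$, where all the signs are independent, $t_i$ and $t'_j$ are uniform, and $\mathbb E\epsilon_{ij}=\sqrt q$. A fourth moment bound gives $\|M-\sqrt q\,tt'^T\|=o(n)$ in probability. Hence $q_1\to q$, $q_2\to0$ and $\langle u_1,t\rangle^2/n\to1$.

Condition on the assignment. The information-percolation theorem [1] states, for this observation model, that $\mathbb E\big[\mathbb E[t_it_{i'}\mid A]^2\big]$ is at most the probability that $i$ and $i'$ are connected when each edge is kept independently with probability $q$. Counting paths, the sum of these probabilities over $i'$ is at most
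$$1+\sum_{p\ge1}\ell b(ab)^{p-1}q^{2p}.$$
This is finite because $q<q_*$. Consequently,
$$\frac1n\mathbb E\langle\hat u,t\rangle^2\le\frac1n\Big(\mathbb E\big\|\mathbb E[tt^T\mid A]\big\|_F^2\Big)^{1/2}=O(n^{-1/2}).$$
Since $u_1$ is asymptotically parallel to $t$, the proposition follows. ∎

## 4. CONCLUSIONS

At fixed degrees $\ell,r\ge3$, a random biregular graph samples every bounded matrix with spectral error at most the Ramanujan value, up to $o(1)$. For sign matrices, this yields the threshold and the accuracy of the SVD in terms of one number per separated direction. The central estimate comes from one first moment bound and one shifted Gaussian field.

Several questions remain. The compactness step gives no useful rate in $n$ and no explicit value of $\delta$. The formulas for $\Lambda$ and $\Omega$ use $M_{ij}^2=1$, and we do not have their analogues for graded scores. We also do not know the best accuracy that an arbitrary estimator can guarantee above the threshold.
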